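# A SHORT PROOF OF THE LIMIT THEOREM FOR THE LEAST SQUARES ESTIMATOR OF A CONCAVE DISTRIBUTION FUNCTION UNDER ADDITIVE NOISE

Claude

*Autonomous unpublished manuscript*

We consider the least squares (LS) estimator of a concave distribution function, based on observations contaminated by noise with a known decreasing density. Jongbloed and van der Meulen (2009) found the joint limit law of this estimator and its derivative at a fixed point. We give a short, self-contained proof of their theorem under the same assumptions. It rests on two deterministic inequalities, which show that the invelope of a function depends continuously on that function. No rate of convergence has to be established in advance, and the existence and uniqueness of the limit process come out of the same argument.

**1. Introduction.** Let $Z_1,\dots,Z_n$ be independent copies of $X+\varepsilon$, where $X$ has an unknown concave distribution function $F_0$ on $[0,\infty)$ and $\varepsilon$ is independent of $X$, with a known bounded decreasing density $k$ on $[0,\infty)$. Jongbloed and van der Meulen (2009) introduced an LS estimator $\tilde s_n$ of the convex survival function $s_0=1-F_0$. Their main result, Theorem 6.1, concerns a point $x_0$ of positive curvature. It states that the errors of $\tilde s_n(x_0)$ and $\tilde s_n'(x_0)$, rescaled by $n^{2/5}$ and $n^{1/5}$, converge jointly in distribution. The limit is expressed through the "invelope" of integrated Brownian motion plus $t^4$.

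Their proof follows the scheme of Groeneboom, Jongbloed and Wellner (2001b). One first proves consistency. Next, an empirical process bound shows that neighboring bend points are $O_P(n^{-1/5})$ apart [cf. Mammen (1991)]. From this one derives local rates for the estimator and its derivative, and then tightness of a localized process and of its constants of integration. Finally, the limit is identified by the existence and uniqueness theorem of Groeneboom, Jongbloed and Wellner (2001a), which is the subject of a separate paper. Later work on convexity constraints builds on this scheme [see, e.g., Balabdaoui and Wellner (2007), Ghosal and Sen (2016) and, for the present model, Deng, Han and Sen (2020)].

In this paper we replace the scheme by a continuity theorem. The estimator is the second derivative of an exact invelope, and invelopes satisfy two elementary inequalities. First, an invelope exceeds its obstacle by $O(R^{4/3})$ on $[-R,R]$. Second, for two invelopes of nearly equal obstacles, the squared $L^2$ distance between the second derivatives on $[-R/2,R/2]$ is at most of order $R^{-3}$ times the squared uniform distance between the invelopes on $[-R,R]$. Since $R^{-3}R^{8/3}\to0$, the second derivatives converge whenever the obstacles do. Only a crude, linear bound on the growth of the noise is needed, and Doob's inequality provides it. No result of the papers above is assumed.

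Several ingredients have predecessors. The first inequality uses the midpoint argument of Groeneboom, Jongbloed and Wellner (2001a, 2001b), in the Hermite interpolation form emphasized by Balabdaoui and Wellner (2007). The second uses the integration by parts behind the uniqueness proof of Groeneboom, Jongbloed and Wellner (2001a). We carry it out with a smooth cutoff, as in Caccioppoli's inequality for elliptic equations, which removes all boundary terms. Concavity of the estimation error between bend points was exploited by Dümbgen, Rufibach and Wellner (2007). The reciprocal kernel, the optimality conditions and the decomposition (2) below are as in Jongbloed and van der Meulen (2009), and we include their short derivations.

In Section 2 we define the estimator and write its optimality conditions in terms of an obstacle. Section 3 shows that it has bend points on both sides of $x_0$. The continuity theorem is proved in Section 4, and the limit theorem in Section 5. Two routine lemmas are placed in the Appendix.

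**2. The least squares estimator: definition and properties.** We write $C$ for constants that may change from line to line, and $x^*=\sup\{x:s_0(x)>0\}\le\infty$. The standing assumption of Jongbloed and van der Meulen (2009) on the noise is in force throughout.

ASSUMPTION 2.1. There is a nonnegative Lipschitz function $\kappa$ such that $k(x)=\int_x^\infty\kappa(y)\,dy$ for $x\ge0$.

The observations have density
$$g_0(z)=\int_{[0,z]}k(z-x)\,dF_0(x)=k(0)F_0(z)-\int_0^z\kappa(z-x)F_0(x)\,dx,\qquad z\ge 0,$$
which is continuous and bounded by $k(0)$. It is positive on $(0,x^*)$, because $F_0$ is strictly increasing there and $k$ is positive near zero. Let $G_0$ be the corresponding distribution function, $\mathbb G_n$ the empirical distribution function, and $d_n=\|\mathbb G_n-G_0\|_\infty$. Then $d_n\to0$ almost surely and $d_n=O_P(n^{-1/2})$.

2.1. *Definition.* The reciprocal kernel $p$ vanishes on $(-\infty,0)$ and solves $(p*k)(x)=x$ for $x\ge0$. By Lemma A.1,
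$$p(x)=\frac1{k(0)}+\int_0^x\ell(y)\,dy\le C(1+x),\qquad x\ge0,\tag{1}$$
where $\ell$ is nonnegative and Lipschitz on bounded intervals. Define
$$U_n(x)=x-\int p(x-y)\,d\mathbb G_n(y),\qquad \Delta_n(x)=U_n(x)-\int_0^xs_0(y)\,dy .$$
Since $\int p(x-y)\,dG_0(y)=(p*k*dF_0)(x)=\int_0^xF_0(y)\,dy$, we get from (1) that
$$\Delta_n(x)=-\frac{(\mathbb G_n-G_0)(x)}{k(0)}-\int_0^x\ell(x-y)(\mathbb G_n-G_0)(y)\,dy,\qquad|\Delta_n(x)|\le d_np(x).\tag{2}$$

Let $\mathcal S_n$ consist of the convex decreasing piecewise linear functions that equal one at zero, vanish from $\max_iZ_i$ on, and have kinks only at observations. This is the convex hull of the functions $e_{Z_i}$, where $e_\theta(x)=(1-x/\theta)_+$. The LS estimator $\tilde s_n=\sum_i\alpha_ie_{Z_i}$ is the minimizer over $\mathcal S_n$ of
$$Q_n(s)=\frac12\int_0^\infty s(x)^2\,dx-\int_0^\infty s(x)\,dU_n(x).$$
It exists by compactness and is unique by strict convexity. Its set of bend points is $T_n=\{Z_i:\alpha_i>0\}$. We put
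$$w_n=\tilde s_n-s_0,\qquad V_n(x)=\int_0^x\Delta_n(y)\,dy .$$

2.2. *The obstacle.* Call $0,Z_1,\dots,Z_n$ the *grid points*, and the open intervals between consecutive grid points the *spacings*. The optimality conditions give inequalities at grid points only. Interpolation turns them into an inequality that holds everywhere.

LEMMA 2.2. *There are a function $P_n\in C^2[0,\infty)$ with $P_n''=w_n$ and a Lipschitz function $N_n$ on $[0,\max_iZ_i]$ such that:*

(i) *$P_n\ge N_n$, with equality on $\{0\}\cup T_n$;*

(ii) *$N_n=V_n$ at the grid points;*

(iii) *on a spacing $(u,v)$, $N_n'$ differs by at most $v-u$ from the average of $\Delta_n$ over $(u,v)$.*

PROOF. At the minimizer, the partial derivative of $Q_n$ with respect to $\alpha_i$ is the value at $\theta=Z_i$ of
$$\int e_\theta\tilde s_n\,dx-\int e_\theta\,dU_n=\frac1\theta\Big(\int_0^\theta\!\!\int_0^yw_n(x)\,dx\,dy-V_n(\theta)\Big).$$
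Let $\lambda$ be the smallest of these $n$ numbers. It is attained whenever $\alpha_i>0$, since otherwise a transfer of weight would decrease $Q_n$. Hence
$$P_n(x)=\int_0^x\!\!\int_0^yw_n(u)\,du\,dy-\lambda x$$
satisfies $P_n\ge V_n$ at the grid points, with equality on $\{0\}\cup T_n$.

Let a bar denote linear interpolation between grid points, and set $N_n=\bar V_n+P_n-\bar P_n$. Then (ii) is clear, and (i) holds because $P_n-N_n=\bar P_n-\bar V_n$. On a spacing $(u,v)$, $\bar V_n'$ is the average of $\Delta_n$, and $|P_n'-\bar P_n'|\le v-u$ because $|P_n''|\le1$. This gives (iii). $\square$

**3. Bend points of the estimator.** Suppose that $s_0$ is twice continuously differentiable near $x_0>0$, with $s_0''(x_0)>0$. Put $c=s_0''(x_0)/24$, and fix $\delta>0$ so small that $[x_0-2\delta,x_0+2\delta]$ lies in $(0,x^*)$ and $s_0''$ is continuous and at least $12c$ on this interval.

The only global fact we need is that $\tilde s_n$ bends on both sides of $x_0$. For this, a lower bound on $w_n$ suffices. In this section we fix an outcome for which $d_n\to0$. Each subinterval of $[0,x^*)$ of positive length then contains observations for all large $n$.

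LEMMA 3.1. *For each $\eta>0$ we have $w_n\ge-\eta$ on $[0,\infty)$ for all large $n$.*

PROOF. We may assume $\eta<s_0(0)$. The function $w_n$ is nonnegative at zero, concave between consecutive points of $\{0\}\cup T_n$, and increasing after the last of them. So it is enough to consider $\tau\in T_n$. As $\tilde s_n\ge0$, we may also assume $s_0(\tau)>\eta$.

Define $M<x^*$ by $s_0(M)=\eta/2$. Choose $r>0$ such that $s_0(x)-s_0(x+r)\le\eta/2$ for all $x\ge0$; then $\tau+r<M$. The longest spacing that meets $[0,M]$ shrinks to zero. By (2) and Lemma 2.2(iii), the Lipschitz constant $B_n$ of $N_n$ on $[0,M]$ therefore tends to zero.

Since $P_n-N_n$ is nonnegative and vanishes at $\tau>0$,
$$P_n'(\tau)\le B_n,\qquad P_n(\tau+r)-P_n(\tau)\ge-B_nr .$$
On $[\tau,\tau+r]$ we have $P_n''\le\tilde s_n(\tau)-s_0(\tau+r)\le w_n(\tau)+\eta/2$. Taylor's formula gives
$$-B_nr\le B_nr+\tfrac12r^2\big(w_n(\tau)+\eta/2\big).$$
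Thus $w_n(\tau)\ge-\eta/2-4B_n/r$, uniformly over the points $\tau$ considered. $\square$

LEMMA 3.2. *Each closed interval $I\subset[x_0-\delta,x_0+\delta]$ of positive length contains a bend point for all large $n$.*

PROOF. Let $I$ have length $3\rho$, and put $\eta=\min\{2c\rho^2,s_0(x_0+\delta)/2\}$. For large $n$ we have $w_n\ge-\eta$, and the middle third of $I$ contains an observation $z$.

Suppose that $I$ contains no bend point. There is one to the right of $I$, for otherwise $w_n=-s_0\le-2\eta$ on $I$. So $I\subset(a,b)$ for two consecutive points $a,b$ of $\{0\}\cup T_n$. Since $w_n''\le-12c$ on $I$,
$$w_n(z)\ge\tfrac12\big(w_n(z-\rho)+w_n(z+\rho)\big)+6c\rho^2\ge-\eta+6c\rho^2 .$$
Let $\Lambda$ be the tent function on $[a,b]$ with peak $\Lambda(z)=1$. The function $w_n+\eta$ is concave and nonnegative on $[a,b]$, so it is at least $6c\rho^2\Lambda$. Therefore
$$\int_a^b\Lambda w_n\,dx\ge(b-a)(2c\rho^2-\eta/2)\ge(b-a)c\rho^2 .$$
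On the other hand, $P_n=V_n$ at $a$ and $b$, and $P_n(z)\ge V_n(z)$. Integrating by parts and using (2),
$$\begin{aligned}\int_a^b\Lambda w_n\,dx&=\frac{P_n(b)-P_n(z)}{b-z}-\frac{P_n(z)-P_n(a)}{z-a}\\&\le\frac{V_n(b)-V_n(z)}{b-z}-\frac{V_n(z)-V_n(a)}{z-a}\le2d_np(b).\end{aligned}$$
By (1), $p(b)/(b-a)$ is bounded independently of $n$, since $a\le x_0+\delta$ and $b-a\ge3\rho$. Hence $c\rho^2\le Cd_n$, which is false for large $n$. $\square$

**4. Continuity of the invelope.** This section is deterministic. Let $Y$ be continuous on an open interval $J$. A function $H\in C^2(J)$ is an *invelope* of the *obstacle* $Y$ on $J$ if:

(a) $H\ge Y$;

(b) $H''$ is convex;

(c) $H$ is a cubic (a polynomial of degree at most three) on each interval on which $H>Y$.

By (b), the fourth distributional derivative $H^{(4)}$ is a nonnegative measure. Condition (c) says that it is supported by the set $\{H=Y\}$ of *touch points*, that is, $\int(H-Y)\,dH'''=0$. These are the defining conditions in Groeneboom, Jongbloed and Wellner (2001a).

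For $K\ge1$, call $Y$ *$K$-regular* on $J$ if $Y=q+N$, where $q\in C^4(J)$, $N$ is locally Lipschitz, and
$$q^{(4)}(t)\ge12,\qquad|N'(t)|\le K(1+|t|)\qquad\text{for almost all }t\in J .$$
We write $\|\cdot\|_R$ for the supremum norm on $[-R,R]$, and $C_K$ for constants depending only on $K$.

LEMMA 4.1. *Let $H$ be an invelope of a $K$-regular function $Y$ on $J$, and let $R\ge1$. If there are touch points in both $(-\infty,-R]$ and $[R,\infty)$, then*
$$\|H-Y\|_R\le C_KR^{4/3}.$$

PROOF. Let $(a,b)$ be a component of $\{H>Y\}$ that meets $[-R,R]$. Its endpoints are touch points in $J$. Put $L=b-a$, $B=K(1+R+L)$ and $P=H-q$. In a neighborhood of $[a,b]$, $N$ is $B$-Lipschitz. As $P-N$ is nonnegative and vanishes at $a$ and $b$, it follows that $|P'(a)|\le B$ and $|P'(b)|\le B$.

For $t=a+uL$ with $0<u<1$, cubic Hermite interpolation with remainder gives
$$\begin{aligned}P(t)={}&(1-\theta)P(a)+\theta P(b)+Lu(1-u)\{(1-u)P'(a)-uP'(b)\}\\&+\tfrac1{24}P^{(4)}(\zeta)(t-a)^2(b-t)^2,\end{aligned}$$
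where $\theta=3u^2-2u^3\in[0,1]$ and $\zeta\in(a,b)$. Here $P^{(4)}(\zeta)\le-12$ by (c), and $P=N$ at $a$ and $b$. Subtracting $N(t)$, we obtain
$$0\le H(t)-Y(t)\le\tfrac54BL-\tfrac12(t-a)^2(b-t)^2 .$$
At the midpoint this yields $L^3\le40B\le120K\max(R,L)$. Hence $L\le C_KR^{1/3}$ and $B\le C_KR$, so that $H-Y\le\frac54BL\le C_KR^{4/3}$ on $(a,b)$. $\square$

LEMMA 4.2. *Let $H_1$ and $H_2$ be invelopes of $Y_1$ and $Y_2$ on an open interval containing $[-R,R]$. Then, with an absolute constant $C$,*
$$\int_{-R/2}^{R/2}(H_1''-H_2'')^2\,dt\le\frac C{R^3}\Big(\|H_1-H_2\|_R^2+\|Y_1-Y_2\|_R\,\|H_1+H_2\|_R\Big).$$

PROOF. Put $D=H_1-H_2$, $\mu_i=H_i^{(4)}$ and $\varphi(t)=(1-t^2/R^2)_+^4$. The function $\varphi$ has a Lipschitz third derivative, and
$$|\varphi''|\le CR^{-2}\sqrt\varphi,\qquad|\varphi^{(4)}|\le CR^{-4}.$$

On the support of $\mu_1$ we have $D=Y_1-H_2\le Y_1-Y_2$. On the support of $\mu_2$ we have $D=H_1-Y_2\ge Y_1-Y_2$. Therefore
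$$\int\varphi D\,d(\mu_1-\mu_2)\le\|Y_1-Y_2\|_R\int\varphi\,d(\mu_1+\mu_2)=\|Y_1-Y_2\|_R\int\varphi^{(4)}(H_1+H_2)\,dt.\tag{3}$$
Integrating by parts and using $(D')^2=\frac12(D^2)''-DD''$, the left-hand side equals
$$\begin{aligned}\int(\varphi D)''D''\,dt&=\int\big\{\varphi(D'')^2-\varphi''(D')^2+\varphi''DD''\big\}\,dt\\&=\int\big\{\varphi(D'')^2+2\varphi''DD''-\tfrac12\varphi^{(4)}D^2\big\}\,dt .\end{aligned}$$
Since $2|\varphi''DD''|\le\frac12\varphi(D'')^2+CR^{-4}D^2$, this is at least $\frac12\int\varphi(D'')^2\,dt-CR^{-3}\|D\|_R^2$. Combine this with (3) and with $\varphi\ge(3/4)^4$ on $[-R/2,R/2]$. $\square$

We use a standard fact on convex functions [Rockafellar (1970), Theorems 10.8 and 24.5]. If finite convex functions on an open interval converge to finite limits on a dense subset, then they converge uniformly on compacta to a convex function. Moreover, their one-sided derivatives converge to its derivative wherever the latter exists.

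THEOREM 4.3. *Let $H_n$ be an invelope of a $K$-regular function $Y_n$ on $J_n$, with touch points $a_n\to-\infty$ and $b_n\to\infty$. Suppose that $Y_n\to Y$ uniformly on compacta, where $Y$ is $K$-regular on $\mathbb R$. Then $Y$ has exactly one invelope $H$ on $\mathbb R$, and $H_n\to H$ in $C^2$ on compacta. If $H'''(0)$ exists, then $H_n'''(0\pm)\to H'''(0)$.*

PROOF. Fix $R\ge1$. By Lemma 4.1, $\|H_n-Y_n\|_R\le C_KR^{4/3}$ for large $n$. In particular $\|H_n\|_R$ stays bounded, and Lemma 4.2 gives
$$\limsup_{m,n\to\infty}\int_{-R/2}^{R/2}(H_m''-H_n'')^2\,dt\le C_KR^{-3}R^{8/3}=C_KR^{-1/3}.$$
The left-hand side increases with $R$, so it is zero. Thus $H_n''$ converges in $L^2$ on compacta. Every subsequence has a further subsequence that converges almost everywhere, so by convexity the convergence is uniform on compacta.

As $H_n$ is bounded on compacta, the numbers $H_n(0)$ and $H_n'(0)$ are now bounded as well. Every subsequence of $(H_n)$ therefore has a further subsequence converging in $C^2$ on compacta. A limit $H$ clearly satisfies (a) and (b). On a compact interval on which $H>Y$, the functions of that subsequence eventually exceed their obstacles and are cubics, so $H$ is a cubic too. Hence $H$ is an invelope of $Y$.

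It remains to prove uniqueness. Let $H^*$ be any invelope of $Y$ on $\mathbb R$. Since $Y(t)\ge t^4/2-O(|t|^3)$, $H^*$ is not a cubic on any half-line. So the support of $(H^*)^{(4)}$, which consists of touch points, is unbounded in both directions. The first paragraph then applies to the sequence $H_1,H^*,H_2,H^*,\dots$ and shows that $(H^*)''=H''$. The affine function $H^*-H$ vanishes on the support of the common fourth derivative, so it is zero.

The last assertion follows from the fact on convex functions. $\square$

REMARK 4.4. Consider the functions $t^4+N(t)$ with $|N'(t)|\le K(1+|t|)$ that have an invelope on $\mathbb R$. By Theorem 4.3, they form a closed subset of $C(\mathbb R)$ on which the invelope is a continuous map. (The topology is that of uniform convergence on compacta.) On the union of these sets over $K=1,2,\dots$, the invelope is therefore a Borel function of the obstacle.

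**5. Asymptotic distribution of the LS estimator.** We now prove Theorem 6.1 of Jongbloed and van der Meulen (2009), together with the facts that give meaning to its limit.

THEOREM 5.1. *Let $W$ be standard two-sided Brownian motion. Almost surely,*
$$Y(t)=\int_0^tW(u)\,du+t^4$$
*has exactly one invelope $H$ on $\mathbb R$, and $H'''(0)$ exists. If Assumption 2.1 holds and $s_0$ is twice continuously differentiable in a neighborhood of $x_0$ with $s_0''(x_0)>0$, then*
$$\begin{pmatrix}n^{2/5}c_1\,(\tilde s_n(x_0)-s_0(x_0))\\ n^{1/5}c_2\,(\tilde s_n'(x_0)-s_0'(x_0))\end{pmatrix}\xrightarrow{d}\begin{pmatrix}H''(0)\\H'''(0)\end{pmatrix},\tag{4}$$
*where*
$$c_1=\Big(\frac{24k(0)^4}{g_0(x_0)^2s_0''(x_0)}\Big)^{1/5},\qquad c_2=\Big(\frac{24}{s_0''(x_0)}\Big)^{3/5}\Big(\frac{k(0)^2}{g_0(x_0)}\Big)^{1/5}.$$

PROOF. Take $c$ and $\delta$ as in Section 3, and let
$$h=h_n=\Big(\frac{g_0(x_0)}{nc^2k(0)^2}\Big)^{1/5},\qquad\text{so that}\qquad\frac1{ch^2}=n^{2/5}c_1,\quad\frac1{ch}=n^{1/5}c_2 .$$
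Define
$$W_n(t)=\frac{\Delta_n(x_0+ht)-\Delta_n(x_0)}{ch^3}\,\mathbf 1_{\{|t|\le2\delta/h\}},\qquad K_n=\sup_t\frac{|W_n(t)|}{1+|t|}.\tag{5}$$
By Lemma A.2, $K_n=O_P(1)$ and $\int_0^{\cdot}W_n\xrightarrow{d}\int_0^\cdot W$ in $C(\mathbb R)$.

Let $\Omega_n$ be the event on which the following two statements hold:

- every open subinterval of $[x_0-2\delta,x_0+2\delta]$ of length $n^{-2/3}$ contains an observation;
- there are bend points in both $[x_0-3\delta/4,x_0-\delta/2]$ and $[x_0+\delta/2,x_0+3\delta/4]$.

Split $[x_0-2\delta,x_0+2\delta]$ into $O(n^{2/3})$ equal cells of length about $n^{-2/3}/3$. As $g_0$ is bounded away from zero there, each cell is empty with probability at most $\exp(-n^{1/3}/C)$. Together with Lemma 3.2, this gives $\mathbb P(\Omega_n)\to1$.

*Localization.* Work on $\Omega_n$, with $n$ large. For $t\in J_n=(-\delta/h,\delta/h)$ and $f\in\{P_n,N_n,V_n\}$, put
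$$f^{\rm loc}(t)=\frac{f(x_0+ht)-V_n(x_0)-ht\Delta_n(x_0)}{ch^4},\qquad q_n(t)=\frac1{6c}\int_0^t(t-u)^3s_0''(x_0+hu)\,du .$$
Then $V_n^{\rm loc}(t)=\int_0^tW_n(u)\,du$ and $q_n^{(4)}\ge12$, and $q_n(t)\to t^4$ uniformly on compacta. Define
$$H_n=q_n+P_n^{\rm loc},\qquad Y_n=q_n+N_n^{\rm loc}.$$
We have
$$H_n''(t)=\frac{\tilde s_n(x_0+ht)-s_0(x_0)-hts_0'(x_0)}{ch^2},$$
so the left-hand side of (4) is $(H_n''(0),H_n'''(0))$. The function $H_n''$ is convex, and it is affine between the rescaled bend points. By Lemma 2.2(i), $H_n$ is thus an invelope of $Y_n$ on $J_n$. It has touch points on both sides of zero, at distance at least $\delta/(2h)$ from zero.

The rescaled spacings that meet $J_n$ have length at most $n^{-2/3}/h\to0$. By Lemma 2.2(iii), $(N_n^{\rm loc})'$ differs on each of them by at most $n^{-2/3}/(ch^3)\to0$ from the average of $W_n$ over that spacing. So for large $n$ and almost all $t\in J_n$,
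$$|(N_n^{\rm loc})'(t)|\le K_n(2+|t|)+1\le(2K_n+1)(1+|t|).\tag{6}$$

*Passage to the limit.* Every subsequence has a further subsequence along which
$$\Big(\int_0^\cdot W_n,\;K_n,\;\mathbf 1_{\Omega_n}\Big)$$
converges in distribution in $C(\mathbb R)\times\mathbb R^2$. We apply Skorokhod's representation theorem in the following form [Kallenberg (2002), Corollary 6.12]. If Borel functions of a sequence of random vectors converge in distribution in a Polish space, then these vectors and the limit can be realized on one probability space so that the convergence is almost sure.

For almost every outcome in this realization, $\Omega_n$ eventually occurs, $K_n$ is bounded, and $V_n^{\rm loc}\to\int_0^\cdot W$ uniformly on compacta. The difference $N_n^{\rm loc}-V_n^{\rm loc}$ vanishes at the rescaled grid points, whose mesh tends to zero. By (5) and (6), it is uniformly Lipschitz on compacta, so it tends to zero there. Thus $Y_n\to Y$ uniformly on compacta. Also by (6), the $Y_n$ and their limit $Y$ are $K$-regular for one finite $K$, depending on the outcome.

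Theorem 4.3 now shows that $Y$ has exactly one invelope $H$ and that $H_n''(0)\to H''(0)$. It also gives $H_n'''(0)\to H'''(0)$, provided that the latter exists. By Remark 4.4, the law of $H$ does not depend on the subsequence. So (4) follows once we show that $H'''(0)$ exists almost surely.

*Zero is not a touch point.* If $H(0)=Y(0)=0$, then $H'(0)=Y'(0)=0$ because $H\ge Y$. Hence
$$\int_0^tW(u)\,du\le H(t)=O(t^2)\qquad\text{as }t\downarrow0 .\tag{7}$$
By Brownian scaling, the events $\{\int_0^{1/j}W(u)\,du>j^{-3/2}\}$, $j=1,2,\dots$, all have the same positive probability. Infinitely many of them therefore occur with positive probability, and by Blumenthal's zero-one law with probability one. This rules out (7). So almost surely $H(0)>Y(0)$, and $H$ is a cubic near zero. $\square$

REMARK 5.2. The proof gives convergence in distribution of the whole process $H_n''$ to $H''$, uniformly on compacta. It does not use the condition $s_0\in L^2[0,\infty)$, which is assumed in the consistency theorem of Jongbloed and van der Meulen (2009).

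## APPENDIX

LEMMA A.1. *The equation $(p*k)(x)=x$, $x\ge0$, has a solution of the form* (1), *with $\ell$ nonnegative and Lipschitz on bounded intervals. Any other locally integrable solution equals it almost everywhere.*

PROOF. Put $\ell=\sum_{j\ge1}k(0)^{-j-1}\kappa^{*j}$. If $\kappa\le m$ on $[0,T]$, then $\kappa^{*j}\le m^jT^{j-1}/(j-1)!$ there, so the series converges uniformly on bounded intervals. It satisfies
$$k(0)\ell=\kappa/k(0)+\kappa*\ell .$$
Since $\kappa$ is Lipschitz and $\ell$ is locally bounded, the right-hand side is Lipschitz on bounded intervals.

For $p$ as in (1), the function $(p*k)'=k/k(0)+\ell*k$ equals one at zero and has derivative $-\kappa/k(0)+k(0)\ell-\kappa*\ell=0$. Hence $(p*k)(x)=x$. As $p$ is increasing,
$$1+x=(p*k)(1+x)\ge p(x)\int_0^1k(y)\,dy,$$
which is the bound in (1). Finally, if $f*k=0$, then convolving with $p$ and differentiating twice gives $f=0$ almost everywhere. $\square$

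LEMMA A.2. *For $W_n$ and $K_n$ defined in* (5), *$K_n=O_P(1)$ and $\int_0^\cdot W_n\xrightarrow{d}\int_0^\cdot W$ in $C(\mathbb R)$.*

PROOF. Let
$$\xi_n(t)=\sqrt{\frac n{hg_0(x_0)}}\,\big\{(\mathbb G_n-G_0)(x_0+ht)-(\mathbb G_n-G_0)(x_0)\big\}.$$
The integral in (2) is Lipschitz on $[0,x_0+2\delta]$ with constant $Cd_n$, and $ch^3k(0)=\sqrt{hg_0(x_0)/n}$. Hence
$$|W_n(t)+\xi_n(t)|\le Cd_nh^{-2}|t|=O_P(n^{-1/10})\,|t|,\qquad|t|\le2\delta/h .$$
As $-W$ has the same law as $W$, it suffices to prove both statements with $\xi_n$ in place of $W_n$.

For $t\ge0$ put $\pi(t)=G_0(x_0+ht)-G_0(x_0)$. Then $\pi(t)\le k(0)ht$ and $1-\pi(t)\ge G_0(x_0)>0$. For one observation $Z$, the process $\mathbf 1\{Z\notin(x_0,x_0+ht]\}/(1-\pi(t))$ is a martingale with mean one. It follows that $\xi_n(t)/(1-\pi(t))$ is a centered martingale, and Doob's inequality gives
$$\mathbb E\sup_{0\le t\le R}\xi_n(t)^2\le\frac{4\pi(R)}{hg_0(x_0)(1-\pi(R))}\le CR .$$
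The same argument applies for $t\le0$, since $G_0(x_0)<1$. Therefore
$$\mathbb E\sup_t\frac{\xi_n(t)^2}{(1+|t|)^2}\le\sum_{j\ge0}4^{1-j}\,\mathbb E\sup_{|t|\le2^j}\xi_n(t)^2\le C .$$
This proves the first statement. By the Arzelà–Ascoli theorem, it also proves tightness of $\int_0^\cdot\xi_n$ in $C(\mathbb R)$.

The variable $\int_0^t\xi_n(u)\,du$ is a sum of $n$ i.i.d. centered terms, each bounded by $C|t|/\sqrt{nh}\to0$. By continuity of $g_0$, the covariance of $\xi_n(u)$ and $\xi_n(v)$ converges to that of $W(u)$ and $W(v)$, boundedly on compacta. Lindeberg's theorem now gives convergence of the finite-dimensional distributions. $\square$

## REFERENCES

BALABDAOUI, F. and WELLNER, J. A. (2007). Estimation of a $k$-monotone density: Limit distribution theory and the spline connection. *Ann. Statist.* **35** 2536–2564.

DENG, H., HAN, Q. and SEN, B. (2020). Inference for local parameters in convexity constrained models. arXiv:2006.10264.

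DÜMBGEN, L., RUFIBACH, K. and WELLNER, J. A. (2007). Marshall's lemma for convex density estimation. In *Asymptotics: Particles, Processes and Inverse Problems. IMS Lecture Notes Monogr. Ser.* **55** 101–107.

GHOSAL, P. and SEN, B. (2016). On univariate convex regression. arXiv:1608.04167.

GROENEBOOM, P., JONGBLOED, G. and WELLNER, J. A. (2001a). A canonical process for estimation of convex functions: The "invelope" of integrated Brownian motion $+t^4$. *Ann. Statist.* **29** 1620–1652.

GROENEBOOM, P., JONGBLOED, G. and WELLNER, J. A. (2001b). Estimation of a convex function: Characterizations and asymptotic theory. *Ann. Statist.* **29** 1653–1698.

JONGBLOED, G. and VAN DER MEULEN, F. H. (2009). Estimating a concave distribution function from data corrupted with additive noise. *Ann. Statist.* **37** 782–815.

KALLENBERG, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer, New York.

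MAMMEN, E. (1991). Nonparametric regression under qualitative smoothness assumptions. *Ann. Statist.* **19** 741–759.

ROCKAFELLAR, R. T. (1970). *Convex Analysis*. Princeton Univ. Press, Princeton, NJ.
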